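# An exact partial likelihood for joint models of longitudinal and time-to-event data, applied to group sequential clinical trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The monitoring of survival trials rests on the martingale structure of Cox's partial likelihood. This structure is lost when the hazard depends on a biomarker that is measured occasionally and with error. Can it be recovered without a model for the random effects or the baseline hazard? We show that it can, exactly and at every sample size. Each measurement is split into independent copies, and a new copy is opened at each event in a block of patients. The resulting partial likelihood gives exact sequential tests, permits design changes based on the biomarker, and leads to estimates with the canonical joint distribution. We also determine how the semiparametric information bound depends on the error variance. Exactness costs no more than multiplying that variance by a constant.

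## 1 Introduction

Trials with a survival endpoint often record a marker, such as CD4 count or circulating tumour DNA, at a series of visits. In a joint model, the hazard depends on the underlying trajectory of the marker and on treatment, with log hazard ratio $\eta$. We wish to test

$$H_0:\eta=\eta_0\qquad\text{against}\qquad H_A:\eta<\eta_0$$

at $K$ analyses, assuming nothing about the baseline hazard or about how trajectories vary between patients and arms. Standard boundaries require the canonical joint distribution, under which the scores behave as a Brownian motion observed at the information levels (Jennison and Turnbull, 2000).

For a covariate measured without error, this property comes from the partial likelihood of Cox (1975). With error, the observable hazard ratio involves both the baseline hazard and the covariate distribution (Prentice, 1982). The usual remedies are justified asymptotically. They include corrected scores (Nakamura, 1992; Augustin, 2004) and the conditional score of Tsiatis and Davidian (2001), whom we call TD.

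Burdon, Hampson and Jennison (2022), whom we call BHJ, applied the conditional score to group sequential trials and reported large savings in sample size. They found that the estimates are not canonical, but argued that canonical boundaries are conservative. Burdon, Baird and Jaki (2024) build on that argument. Independent increments can also be restored asymptotically by estimating the covariances between analyses (Van Lancker, Betz and Rosenblum, 2022; Tsiatis and Davidian, 2025). This gives no finite-sample guarantee, and does not allow the design to be changed in the light of the biomarker, which is the difficulty raised by Bauer and Posch (2004).

The covariance calculation of BHJ treats the conditional score as a martingale. We first show that it is not one, and that their variance is too small. We then construct the martingale that their argument needs. Let $\gamma$ denote the coefficient of the biomarker and $\sigma^2$ the error variance.

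1. For each $\gamma$, there is an exact partial likelihood for $\eta$, free of the random effects and baseline hazard (Theorem 1).
2. It yields sequential tests with exact Type 1 error, including in adaptive trials (Theorem 2).
3. When $\gamma$ is unknown, it yields finite-sample repeated confidence intervals and asymptotically canonical estimates (Theorems 3 and 4).
4. Relative to observing the true trajectories, it retains a fraction at least $\exp(-C\sigma^2)$ of the information. No method valid for all random effects distributions retains more than $\exp(-c\sigma^2)$ (Theorem 5). For a constant biomarker, the bound is attained up to a constant factor (Theorem 6).

Several ingredients are known. Conditioning at a single event is due to Stefanski and Carroll (1987), TD and, for matched sets, McShane et al. (2001). Stratification by small blocks goes back to Holt and Prentice (1974). Splitting a normal observation is known as data fission or thinning (Rasines and Young, 2023; Neufeld et al., 2024; Leiner et al., 2025). For error-free covariates, Brownian embedding was used by Sellke and Siegmund (1983), and partial likelihood ratios were used as test martingales by ter Schure et al. (2024). To our knowledge, an exact partial likelihood over successive events with a mismeasured covariate is new, as are the information bounds.

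## 2 Joint modelling

### 2.1 Joint model

Patient $i$ has treatment indicator $Z_i$, random effects $b_i=(b_{0i},b_{1i})$ and trajectory $X_i(t)=b_{0i}+b_{1i}t$. A visit at follow-up time $t$ yields $W=X_i(t)+\epsilon$, with independent $N(0,\sigma^2)$ errors. As in Theorem 1 of BHJ, $\sigma^2$ is known. The hazard is

$$h_0(t)\,r_i(t),\qquad r_i(t)=\exp\{\gamma X_i(t)+\eta Z_i\}.$$

Let $\hat X_i(t)$ be the least squares estimate of $X_i(t)$ from visits before $t$, with variance $\sigma^2\theta_i(t)$. Following TD, a patient is at risk, written $Y_i(t)=1$, when event-free, uncensored and past the second visit. Only events of patients at risk are counted. We write $\phi_s$ for the $N(0,s)$ density.

### 2.2 The conditional score is not a martingale

Suppose that $\eta=0$, patients are identically distributed and independent, and $Z$ is a fair coin independent of everything else. Take fixed visit times, independent censoring, normal random effects, and bounded $h_0$ and follow-up. Let $\delta$ indicate a counted event, $d=E\delta>0$, and $\hat r=\exp(\gamma\hat X-\gamma^2\sigma^2\theta/2)$. One patient's contribution to the treatment component of the leading term of the conditional score, expression (15) of BHJ, is

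$$(Z-\tfrac12)\Big(\delta-\int Y\hat r\,h_0\,dt\Big).\tag{1}$$

**Proposition 1.** *The variance of (1) is $(d+EQ^2)/4$, where $Q=\int Y(\hat r-r)h_0\,dt$. If $\gamma\sigma\ne0$, then $EQ^2>0$.*

*Proof.* Given $b$ and the event and censoring times, $\hat r(t)$ has mean $r(t)$. So $Q$ is uncorrelated with $\delta-\int Yrh_0\,dt$, which has variance $d$. Adding $x$ to all the errors multiplies $\hat r$ by $\exp(\gamma x)$. Hence $Q$ is a non-constant continuous function of the errors whenever $\int Yh_0\,dt>0$. ∎

A martingale with the same jumps would have variance $d/4$, which is the value given by equation (13) of BHJ. Their standardised statistic therefore has limiting variance $1+EQ^2/d$, and their test is anti-conservative even for $K=1$. An empirical sandwich variance corrects this at a single analysis. The cause of the extra term is that the same errors are used at every event.

### 2.3 Blocks and sealed copies

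Divide the patients into blocks, for example consecutive randomisation blocks. Let $a_g$ be the entry time of the last member of block $g$. Whatever happens to a member at follow-up time $t$ is processed at *monitoring time* $a_g+t$, by which time it has been observed. Risk sets within a block are then complete despite staggered entry. The delay is at most the time taken to recruit one block.

Choose shares $w_0,\dots,w_L>0$ with sum one. For each measurement $W$, draw independent $\xi_l\sim N(0,\sigma^2/w_l)$ and set

$$W^{(l)}=W+\xi_l-\sum_{l'}w_{l'}\xi_{l'},\qquad l=0,\dots,L.$$

The added terms have covariance matrix with entries $\sigma^2 1\{l=l'\}/w_l-\sigma^2$. Thus the errors $W^{(l)}-X_i(t)$ are independent $N(0,\sigma^2/w_l)$ variables.

Copy $0$ is released to the monitoring committee, and may be omitted by taking $w_0=0$. The other copies are sealed. **At the $l$th counted event in a block, copy $l$ of that block's measurements is opened.** A block leaves the risk set after $L$ events, so no event is lost if $L$ is the block size.

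Let $\mathcal G_u$ record the random effects, the trial history to monitoring time $u$, copy $0$ and the copies already opened.

**Conditions 1.**

1. The errors in the copies are independent of all other sources of randomness.
2. Up to and including the event that opens a copy, the trial history is a function of variables other than the errors in that copy. Subject to this, recruitment, allocation, visits and censoring may depend in any way on the random effects and the processed history.
3. With respect to $\mathcal G$, patient $i$ of block $g$ has counted-event intensity $Y_i(t)h_g(t)r_i(t)$ at monitoring time $a_g+t$. Here $Y_i$ is predictable, no two events coincide, and the number of patients is at most $n$.

The random effects may be fixed constants or dependent, and treatment may alter them in any way. Each block may have its own baseline hazard $h_g$.

### 2.4 An exact partial likelihood

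Number the counted events $e=1,2,\dots$ by their monitoring times $T_e$. Suppose that event $e$ occurs to patient $i_e$ at follow-up time $t$ and opens copy $l$. Let $R_e$ be the members of that block at risk just before the event.

For $j\in R_e$, let $\hat X_{ej}$ be the least squares estimate of $X_j(t)$ from copy $l$, with variance $s_{ej}=\sigma^2\theta_j(t)/w_l$. Define

$$S_{ej}=\hat X_{ej}+\gamma s_{ej}1\{j=i_e\},\qquad \omega_{ej}=\exp\big(\gamma S_{ej}-\tfrac12\gamma^2s_{ej}+\eta Z_j\big),$$

$$p_{ej}=\frac{\omega_{ej}}{\sum_{j'\in R_e}\omega_{ej'}},\qquad \mathcal L_N(\gamma,\eta)=\prod_{e\le N}p_{ei_e}.$$

Let $\mathcal K_e$ be generated by $\mathcal G_{T_e-}$ and the block of event $e$, and let $\mathcal H_e=\mathcal K_e\vee\sigma(S_{ej}:j\in R_e)$. Events that never occur contribute nothing to any sum or product.

**Theorem 1.** *Under Conditions 1, $\mathcal H_e\vee\sigma(i_e)\subseteq\mathcal H_{e+1}$ and, at the true parameter values,*

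$$P(i_e=i\mid\mathcal H_e)=p_{ei}\qquad\text{on }\{T_e<\infty\}.$$

*Thus, for given $\gamma$, $\mathcal L_N$ is a partial likelihood for $\eta$ in the sense of Cox (1975).*

*Proof.* The inclusion holds because $S_e$ and $i_e$ are $\mathcal G_{T_e}$-measurable.

Given the strict past of a jump of a multivariate counting process, each component jumps with probability proportional to its intensity (Brémaud, 1981, Chapter II, T15). The baseline hazard cancels within a block. Dropping the index $e$, we get $P(i_e=i\mid\mathcal K_e)=r_i/\sum_{j\in R}r_j$.

The copy being opened has played no part in generating $\mathcal K_e$ or $i_e$. Given these, the $\hat X_j$ are therefore independent $N(X_j,s_j)$ variables, where $X_j=X_j(t)$. Since $\phi_s(y-\gamma s)=\phi_s(y)\exp(\gamma y-\gamma^2s/2)$, the conditional density of $(i_e,S)$ at $(i,S)$ is

$$\frac{r_i}{\sum_j r_j}\prod_j\phi_{s_j}\big(S_j-\gamma s_j1\{j=i\}-X_j\big)=\frac{\prod_j\phi_{s_j}(S_j-X_j)}{\sum_jr_j}\;\omega_i.\tag{2}$$

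The first factor on the right does not depend on $i$. Normalising over $i$ proves the result. ∎

The filtration $\mathcal G$ does not depend on $\gamma$, so one conduct of the trial serves all hypothesised values. The proof needs only that $\hat X_{ej}$ is normal, with the correct mean and a known variance. It therefore covers other trajectories that are linear in the random effects.

Some information has to be withheld. If all measurements were revealed before $i_e$, the conditional probabilities would be $r_i/\sum_j r_j$. For $\gamma\neq0$ these range over all positive probability vectors as the intercepts vary, so no non-zero observable increment could always have mean zero.

## 3 Designing group sequential trials with the exact partial likelihood

### 3.1 Exact tests for a given association parameter

Put $D_e=Z_{i_e}$ and $P_e(\eta)=\sum_jZ_jp_{ej}(\gamma,\eta)$. By Theorem 1, $D_e$ given $\mathcal H_e$ is Bernoulli, with log odds equal to $\eta$ plus an observed offset. Events with only one arm at risk are uninformative. With $P_e=P_e(\eta_0)$, define

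$$q_e=P_e(1-P_e),\qquad U_N=\sum_{e\le N}(D_e-P_e),\qquad V_N=\sum_{e\le N}q_e.$$

**Theorem 2.** *Suppose that Conditions 1 hold.*

*(a) For any probability measure $\Pi$, the ratio $\int\mathcal L_N(\gamma,x)\,\Pi(dx)/\mathcal L_N(\gamma,\eta)$ is a martingale with mean one. It ever reaches $1/\alpha$ with probability at most $\alpha$.*

*(b) From the data and auxiliary simulation, one can construct sequentially a process $\mathbb B$ and times $0=\kappa_0\le\kappa_1\le\cdots$ such that*

$$\mathbb B(\kappa_N)=U_N,\qquad |\mathbb B(x)-U_N|\le1\quad\text{for }\kappa_{N-1}\le x\le\kappa_N.$$

*Under $H_0$, $\mathbb B$ is exactly a standard Brownian motion, its increments after $\kappa_{N-1}$ are independent of $\mathcal H_N$, and $E(\kappa_N-\kappa_{N-1}\mid\mathcal H_N)=q_N$.*

*(c) Take any sequence of trials with information targets $\mathcal I_1<\dots<\mathcal I_K$ such that $\mathcal I_K\to\infty$, $\mathcal I_k/\mathcal I_K\to f_k$ and $(\eta-\eta_0)\mathcal I_K^{1/2}\to\Delta$. Let $N_k=\min\{N:V_N\ge\mathcal I_k\}$, and suppose that $P(N_K<\infty)\to1$. Then $(U_{N_k}/\mathcal I_K^{1/2})_{k\le K}$ converges in distribution to a Brownian motion with drift $\Delta$, observed at $f_1,\dots,f_K$.*

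*Proof.* (a) The statistics $S_e$ do not depend on $\eta$. Each factor $p_{ei_e}(\gamma,x)/p_{ei_e}(\gamma,\eta)$ thus has conditional mean one. Integrate over $x$ and apply Ville's inequality, as in Robbins (1970).

(b) At event $e$, simulate a Brownian path from $0$ until it leaves $(-P_e,1-P_e)$. Condition it to leave at the top if $D_e=1$ and at the bottom if $D_e=0$, and add it to the trial history.

An unconditioned path leaves at the top with probability $P_e$, after mean time $q_e$. Under $H_0$, Theorem 1 therefore shows that, given $\mathcal H_e$, the simulated path is an unconditioned Brownian motion stopped on exit.

Join the paths end to end, and continue with an independent Brownian motion after the last event. Given $\mathcal H_N$, the process formed by paths $N,N+1,\dots$ is a continuous martingale whose quadratic variation is elapsed time. Lévy's characterisation applies.

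(c) After the last event, append independent Bernoulli trials with log odds $\eta-\eta_0$, so that $N_K$ is bounded. Let

$$C_e(x)=\log\big[P_e\exp\{x(1-P_e)\}+(1-P_e)\exp(-xP_e)\big].$$

We have $C_e(0)=C_e'(0)=0$, $C_e''(0)=q_e$ and $|C_e'''|\le C_e''$. Hence $C_e(x)=\frac12q_ex^2\{1+O(|x|)\}$ for $|x|\le1$, with an absolute constant.

Fix real $c_1,\dots,c_K$ and put $x_e=c_k\mathcal I_K^{-1/2}$ for $N_{k-1}<e\le N_k$, where $N_0=0$. These coefficients are predictable, so

$$E\exp\sum_{e\le N_K}\big\{x_e(D_e-P_e)-C_e(\eta-\eta_0+x_e)+C_e(\eta-\eta_0)\big\}=1.$$

The sum of $q_e$ over stage $k$ is within $1/4$ of $\mathcal I_k-\mathcal I_{k-1}$, where $\mathcal I_0=f_0=0$. The sum of the $C_e$ terms therefore converges, uniformly over outcomes, to $-\sum_k(c_k\Delta+c_k^2/2)(f_k-f_{k-1})$. So the joint moment generating function of the stage increments has the required limit. ∎

By (b), the statistics $\mathbb B(\mathcal I_k)/\mathcal I_k^{1/2}$ have exactly the canonical null distribution. Any standard design, with binding or non-binding futility boundaries, has its nominal Type 1 error. The error can only be smaller if the trial ends before reaching its information targets.

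The committee may also use copy $0$ and the opened copies to change recruitment or follow-up. It may then redesign the remaining boundaries by preserving the conditional error. Later events of patients already enrolled still enter the test.

### 3.2 Repeated confidence intervals when the association is unknown

Suppose that $\gamma$ lies in a known compact interval $\Gamma$, and that block sizes and the $s_{ej}$ are bounded by known constants. Asymptotic statements use Conditions 2 of Appendix 1, which describe independent blocks with $m\ge2$ patients per arm. Write $\varepsilon_n=(\log n/n)^{1/2}$.

Let $f(x)=x\exp(-x^2)$. For $c\in\Gamma$ and $i=i_e$, define

$$\zeta_e(c)=\sum_j\Big[f(\hat X_{ei}-\hat X_{ej})-f(\hat X_{ej}-\hat X_{ei}-cs)\exp\{c(\hat X_{ej}-\hat X_{ei})-c^2s/2\}\Big].$$

The sum is over the other members of $R_e$ in the same arm as $i$, and $s=s_{ei}+s_{ej}$. Both $\zeta_e$ and its derivative are bounded by a known constant $C_0$. Set

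$$\Gamma_N=\Big\{c\in\Gamma:\Big|\sum_{e\le N}\zeta_e(c)\Big|\le C_0\sqrt{2n\log(2n)}\Big\}.$$

**Lemma 1.** *Under Conditions 1, $\gamma\in\Gamma_N$ for all $N$ with probability at least $1-1/n$. If Conditions 2 also hold, then $\sup_{c\in\Gamma_N}|c-\gamma|=O_p(\varepsilon_n)$ at each analysis.*

*Proof.* If $A\sim N(x,s)$, then $E\{f(A-cs)\exp(cA-c^2s/2)\}=\exp(cx)Ef(A)$. Put $d_{ij}=X_i-X_j$ and $\bar f_{ij}=E\{f(\hat X_{ei}-\hat X_{ej})\mid\mathcal K_e\}$. Summing over ordered pairs in the same arm gives

$$E\{\zeta_e(c)\mid\mathcal K_e\}=\sum_{i\ne j}\bar f_{ij}\,r_j\{\exp(\gamma d_{ij})-\exp(cd_{ij})\}\Big/\sum_jr_j.\tag{3}$$

This vanishes at $c=\gamma$, so the maximal Azuma inequality gives the first claim.

Since $f$ is odd and positive on $(0,\infty)$, $\bar f_{ij}$ has the sign of $d_{ij}$. By the mean value theorem, (3) has the sign of $\gamma-c$ and modulus at least $k_e|\gamma-c|$, where

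$$k_e=\min\Big\{1,\ \sum_{i\ne j}\bar f_{ij}d_{ij}\,r_j\min_{c'\in\Gamma}\exp(c'd_{ij})\Big/\sum_j r_j\Big\}.$$

Under Conditions 2, $n^{-1}\sum_{e\le N} k_e$ has a positive limit, by the law of large numbers over blocks. Azuma's inequality on a grid of spacing $1/n$ shows that $\sum_{e\le N}\zeta_e(c)$ differs from the sum of (3) by $O_p(n\varepsilon_n)$, uniformly in $c$. The second claim follows. ∎

Now define

$$\mathcal E_N=\Big\{x:\ \mathcal L_N(c,x)>\alpha\int\mathcal L_N(c,y)\phi_1(y)\,dy\ \text{ for some }c\in\Gamma_N\Big\}.$$

**Theorem 3.** *Under Conditions 1, $\eta\in\mathcal E_N$ for all $N$ with probability at least $1-\alpha-1/n$. If Conditions 2 also hold, then $\sup_{x\in\mathcal E_N}|x-\eta|=O_p(\varepsilon_n)$ at each analysis.*

*Proof.* Coverage follows from Lemma 1 and Theorem 2(a).

Let $\ell_c(x)=\log\mathcal L_N(c,x)$, which is concave in $x$. By Theorem 1, $\ell_\gamma'(\eta)=O_p(n^{1/2})$. Also $-\ell_\gamma''(\eta)/n$ has a positive limit. The derivative of $p_{ej}$ in $c$ is bounded by a constant times $1+\max_j|\hat X_{ej}|$. Uniformly over $c\in\Gamma_N$, we therefore have $\ell_c'(\eta)=O_p(n\varepsilon_n)$ and $\ell_c''(\eta)=\ell_\gamma''(\eta)+o_p(n)$.

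Since $|\ell_c'''|\le-\ell_c''$, there is $c_1>0$ such that, with probability tending to one,

$$\ell_c(x)-\ell_c(\eta)\le O_p(n\varepsilon_n)|x-\eta|-c_1n(x-\eta)^2\qquad(|x-\eta|\le1).\tag{4}$$

Next, $-\ell_c''\le n/4$. Integrating over an interval of length $n^{-1/2}$ on the uphill side of $\eta$ gives $\int\mathcal L_N(c,y)\phi_1(y)\,dy\ge c_2n^{-1/2}\mathcal L_N(c,\eta)$ for a constant $c_2>0$. Any $x$ admitted by $c$ thus satisfies $\ell_c(x)-\ell_c(\eta)\ge-\frac12\log n-O(1)$. Inequality (4) and concavity complete the proof. ∎

### 3.3 Estimates with the canonical joint distribution

Let $\beta=(\gamma,\eta)^T$. Write $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ for moments over $j\in R_e$ with weights $p_{ej}$, and define

$$y_{ej}=\big(S_{ej}-\gamma s_{ej}(1-p_{ej}),\ Z_j\big)^T,\qquad \psi_e(\beta)=y_{ei_e}-\sum_jp_{ej}y_{ej}.$$

By Theorem 1, the $\psi_e$ are martingale differences at the true $\beta$. The term $\gamma s_{ej}(1-p_{ej})$ is chosen to give the following identity.

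**Lemma 2.** *Let $x_{ej}=(X_j,Z_j)^T$. Conditionally on $\mathcal K_e$,*

$$-E\,\frac{\partial\psi_e}{\partial\beta^T}=E\operatorname{Var}_p(x_e),\qquad E\psi_e\psi_e^T=E\operatorname{Var}_p(y_e)=E\operatorname{Var}_p(x_e)+E\operatorname{Var}_p(y_e-x_e).$$

*Proof.* Let $E^0$ treat the $S_j$ as independent $N(X_j,s_j)$ variables. By (2), the actual law of $S$ has density $\sum_j\omega_j/\sum_jr_j$ relative to $E^0$.

For constants $a_j$, put $\bar a=\sum_jp_ja_j$, so that $\partial\bar a/\partial S_j=\gamma p_j(a_j-\bar a)$. Gaussian integration by parts gives

$$E^0\{\omega_j(a_j-\bar a)(S_j-X_j)\}=E^0\{\omega_j(a_j-\bar a)\gamma s_j(1-p_j)\}.$$

Summing over $j$ shows that $E\operatorname{Cov}_p(y_e-x_e,x_e)=0$, which proves the second identity.

For every $\beta$, $\psi_e(\beta)$ has mean zero when $i_e$ has probabilities $r_i(\beta)/\sum_jr_j(\beta)$. Differentiating this identity yields

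$$-E\,\partial\psi_e/\partial\beta^T=E(\psi_ex_{ei_e}^T)=E\operatorname{Cov}_p(y_e,x_e)=E\operatorname{Var}_p(x_e).\qquad∎$$

At the first analysis, take any $\bar\gamma\in\Gamma_N$ and let $\bar\eta$ maximise $\mathcal L_N(\bar\gamma,\cdot)$. Lemma 1 and (4) give $\bar\beta-\beta=O_p(\varepsilon_n)$.

Let $\Psi_k$, $\hat A_k$ and $\hat B_k$ be the sums of $\psi_e$, $-\partial\psi_e/\partial\beta^T$ and $\operatorname{Var}_p(y_e)$ over events between analyses $k-1$ and $k$, evaluated at $\bar\beta$. Define

$$\hat{\mathcal J}_k=\sum_{k'\le k}\hat A_{k'}^T\hat B_{k'}^{-1}\hat A_{k'},\qquad \hat\beta_k=\bar\beta+\hat{\mathcal J}_k^{-1}\sum_{k'\le k}\hat A_{k'}^T\hat B_{k'}^{-1}\Psi_{k'}.$$

This is the usual optimal combination of uncorrelated estimating functions.

**Theorem 4.** *Under Conditions 1 and 2, $\hat{\mathcal J}_k/n$ converges in probability to a positive definite matrix $\mathcal J_k$. The vectors $n^{1/2}(\hat\beta_k-\beta)$, $k=1,\dots,K$, are asymptotically jointly normal with mean zero and covariances $\mathcal J_{k_2}^{-1}$ for $k_1\le k_2$. In particular, $\hat\eta_1,\dots,\hat\eta_K$ have the canonical joint distribution asymptotically.*

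*Proof.* Let $m_e=1+\max_j|\hat X_{ej}|$, which has bounded fourth moment. Near the true $\beta$, derivatives of $\psi_e$ of order $i\le2$ are $O(m_e^{i+1})$. Derivatives of $\operatorname{Var}_p(y_e)$ of order $i\le1$ are $O(m_e^{i+2})$. The law of large numbers over blocks then gives limits $A_k$ and $B_k$ for $\hat A_k/n$ and $\hat B_k/n$.

With positive probability, $R_e$ contains two patients from one arm with different $X_j$ and one patient from the other arm. Then $\operatorname{Var}_p(x_e)$ is positive definite. By Lemma 2, so are $A_k$ and $B_k$.

Let $\Psi_k^0$ be $\Psi_k$ evaluated at the true $\beta$. These are sums of martingale differences over disjoint predictable sets of events, so they are uncorrelated. Lyapunov's theorem over blocks shows that the $n^{-1/2}\Psi_k^0$ converge jointly to independent $N(0,B_k)$ vectors.

Taylor expansion gives $\Psi_k+\hat A_k(\bar\beta-\beta)=\Psi_k^0+O_p(n\varepsilon_n^2)$. Hence

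$$n^{1/2}(\hat\beta_k-\beta)=\mathcal J_k^{-1}\sum_{k'\le k}A_{k'}^TB_{k'}^{-1}n^{-1/2}\Psi_{k'}^0+o_p(1).$$

The limiting covariance for $k_1\le k_2$ is $\mathcal J_{k_1}^{-1}\mathcal J_{k_1}\mathcal J_{k_2}^{-1}=\mathcal J_{k_2}^{-1}$. ∎

No covariance between analyses is estimated, and the estimated information cannot decrease. If the arms share a random effects distribution and $\eta=0$, symmetry between the arms makes $A_k$ and $B_k$ diagonal. Estimating $\gamma$ then loses no information about $\eta$.

## 4 Results

### 4.1 The information lost through exactness

We compare three amounts of information per patient at one analysis, each for given $\gamma\ne0$. Assume Conditions 1 and 2 with $w_0=0$. Let the true random effects distributions $G_0,G_1$ be normal, although the analyst does not know this. Take $h_0=0$ before the second visit $t_2$, so that all methods see the same events.

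Let $\pi(t)$ be the limiting fraction of blocks that have reached follow-up time $t$. Ignoring this administrative censoring, put

$$\mu_z(t)=E\{Yr\mid Z=z\},\qquad\nu_z(t)=E\{Yr^2\mid Z=z\},\qquad\bar z(t)=\frac{\mu_1}{\mu_0+\mu_1}.$$

The first quantity is $I_{PL}=\lim E(V_N)/n$, evaluated at the true $\eta$. It determines power through Theorem 2(c). The second is the information in the unstratified Cox partial likelihood for an oracle who observes the trajectories:

$$I_{or}=\frac12\int\pi h_0\frac{\mu_0\mu_1}{\mu_0+\mu_1}\,dt.$$

The third is the semiparametric bound when $h_0$, $G_0$ and $G_1$ are unspecified. Let $O$ be one patient's observed data, $M(t)$ the counting process martingale given $b$, and $M=M(\tau)$ its final value. Then

$$I^*=\inf_{a,c_0,c_1}E\Big[E\Big\{\int(Z+a(t))\,dM(t)+c_Z(b)\;\Big|\;O\Big\}^2\Big],\tag{5}$$

where $a$ and $c_z$ are bounded and $c_z$ has mean zero under $G_z$. No regular estimator of $\eta$ has asymptotic variance below $1/(nI^*)$ (van der Vaart, 1998, Chapter 25).

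Let $\bar\theta$ and $\bar\rho$ be the suprema over $(t_2,\tau]$ of $\theta(t)$ and of $\rho(t)=(\nu_0/\mu_0+\nu_1/\mu_1)/(\mu_0+\mu_1)$. Both are finite. Put $v=\gamma^2\sigma^2\bar\theta$.

**Theorem 5.** *For every $m\ge1$,*

$$I_{PL}\ge\frac{I_{or}}{1+\bar\rho\exp(2mv)/m}.\tag{6}$$

*With $m=1+\lceil1/(2v)\rceil$, there are constants $c,C>0$, not depending on $\sigma$, such that for all $\sigma>0$,*

$$I_{PL}\ge\exp(-C\sigma^2)I_{or},\qquad I^*\le\exp(-c\sigma^2)I_{or}.$$

*Hence $I_{PL}$ at error variance $\sigma^2$ is at least $I^*$ at error variance $(C/c)\sigma^2$.*

*Proof.* **Step 1: the lower bound.** Let $\Omega_z$ be the sum of the $\omega_{ej}$ in arm $z$. By (2),

$$E(q_e\mid\mathcal K_e)=E^0\{\Omega_0\Omega_1/(\Omega_0+\Omega_1)\}\Big/\sum_jr_j.$$

Events occur in a block at rate $h_0\sum_jr_j$. Therefore

$$I_{PL}=\frac1{2m}\int\pi h_0\,E\Big(\frac{\Omega_0\Omega_1}{\Omega_0+\Omega_1}\Big)dt,$$

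with $0/0=0$. Here $\Omega_0$ and $\Omega_1$ are independent, and each is a sum of $m$ independent copies of $Yr\lambda$. The factor $\lambda$ is an independent lognormal variable with mean one and $E\lambda^2\le\exp(2mv)$.

Thus $E\Omega_z=m\mu_z$ and $E\Omega_z^2\le m^2\mu_z^2+m\nu_z\exp(2mv)$. By Cauchy–Schwarz,

$$E\frac{\Omega_0\Omega_1}{\Omega_0+\Omega_1}\ge\frac{(E\Omega_0\Omega_1)^2}{E\{\Omega_0\Omega_1(\Omega_0+\Omega_1)\}}\ge\frac{m\mu_0\mu_1/(\mu_0+\mu_1)}{1+\rho\exp(2mv)/m}.$$

This proves (6). For the stated $m$, the denominator in (6) is at most $1+2\bar\rho v\exp(1+4v)\le\exp\{(4+6\bar\rho)v\}$.

**Step 2: the upper bound for moderate noise.** Enlarge $O$ to $O^+$ by adding the slope $b_1$ and all $J$ scheduled measurements, whether taken or not. This can only increase (5). Put $s=\sigma^2/J$ and $\bar W=J^{-1}\sum_j(W_j-b_1t_j)$, so that $\bar W-b_0\sim N(0,s)$. The deviations of $W_j-b_1t_j$ from $\bar W$ are independent of everything else and can be discarded.

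Take $a=-\bar z$ and $c_z=0$ in (5), and write $\ell=\int(Z-\bar z)\,dM(t)$. Since $E\ell^2=I_{or}$,

$$I^*\le I_{or}-E\{\ell-E(\ell\mid O^+)\}^2.$$

We bound the last term by the argument of the van Trees inequality. Let $g_z$ be the density of $G_z$. The derivative in $b_0$ of the log joint density of $(O^+,b_0)$ is

$$\Xi=(\bar W-b_0)/s+\gamma M+\partial_{b_0}\log g_Z(b).$$

We have $E(\Xi\mid O^+)=0$. The three terms are orthogonal, so $E\Xi^2\le1/s+\gamma^2+\varphi^{-2}$, where $\varphi^2=\min_z\operatorname{Var}(b_0\mid b_1,Z=z)$. Only the middle term is correlated with $\ell$ within an arm. Hence

$$E\big[(2Z-1)\Xi\{\ell-E(\ell\mid O^+)\}\big]=\gamma E\{(2Z-1)M\ell\}=\gamma E\int|Z-\bar z|\,Yrh_0\,dt=2\gamma I_{or}.$$

Cauchy–Schwarz now gives

$$I^*\le I_{or}-\frac{4\gamma^2I_{or}^2}{J/\sigma^2+\gamma^2+\varphi^{-2}}.\tag{7}$$

**Step 3: the upper bound for large noise.** Take $a=0$ and $c_0=0$ in (5), and work within the treated arm. Let $\psi$ be the residual of $E(M\mid O^+)$ after projection on the closed span of the functions $E\{c_1(b)\mid O^+\}$. Then

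$$I^*\le\tfrac12E\psi^2,\qquad E(\psi\mid b)=0,\qquad E\psi^2=E(\psi M).$$

We continue the second identity to complex intercepts, a device related to that of Stefanski (1989). Fix $b_1$. As a function of the intercept $x$, the conditional mean is

$$F(x)=\int\psi(y,t,\delta)\,\phi_s(y-x)\exp\{\delta\gamma x-H(t)\exp(\gamma x)\}\,dy\,\nu(dt,d\delta).$$

Here $H(t)=\int_0^th_0(u)\exp(\gamma b_1u+\eta)\,du$ is bounded. The finite measure $\nu$ collects the factors that do not involve $x$.

For $x$ in a compact subset of $\mathbb C$, the kernel is at most $C'\phi_s(y)\exp(C'|y|)$ in modulus. Integrating over intercepts in $[-1,1]$ shows that the density of the data given $b_1$, relative to $dy\,\nu$, is at least $c'\phi_s(|y|+1)$. Since $\psi$ is square integrable, Cauchy–Schwarz gives an integrable dominating function for almost every $b_1$. Thus $F$ is entire. It vanishes almost everywhere on the real line, so it vanishes identically.

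Put $A=\bar W/(\gamma s)$. Replacing a real $x$ by $x+2\pi\mathrm ik/\gamma$, for an integer $k$, leaves the survival factor unchanged. It multiplies $\phi_s(y-x)$ by $\exp\{2\pi\mathrm iky/(\gamma s)\}$ and a non-zero factor free of $y$. Therefore

$$E\{\psi\exp(2\pi\mathrm ikA)\}=0\qquad\text{for all integers }k.$$

By uniqueness of Fourier coefficients, $\psi$ is orthogonal to every bounded function of $A$ modulo one. In particular, it is orthogonal to $A-[A]$, where $[A]$ is the nearest integer to $A$.

Finally, $F'=0$ gives $E[\psi\{(\bar W-b_0)/s+\gamma M\}]=0$, and $E(\psi b_0)=0$. So

$$E\psi^2=E(\psi M)=-E(\psi A)=-E(\psi[A]),$$

and Cauchy–Schwarz yields $E\psi^2\le E([A]^2)$.

With $v_0=\gamma^2\sigma^2/J$, the variable $A$ is normal with mean $O(1/v_0)$ and variance $1/v_0+O(1/v_0^2)$. As $\sigma\to\infty$,

$$I^*\le\tfrac12\sum_{k\ge1}(2k-1)P\big(|A|\ge k-\tfrac12\big)=O\{v_0^{-1/2}\exp(-v_0/8)\}.\tag{8}$$

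Use (8) for large $\sigma$ and (7) on the remaining bounded range. ∎

As the noise decreases, the exact method approaches the oracle, and its loss has the smallest possible order, $\sigma^2$. For the default values of BHJ, $\gamma=0.03$ and $\sigma^2=10$, equally spaced visits give $\bar\theta=5$. The rule in Theorem 5 then selects blocks of 26 patients. The choice of block size affects power but not validity.

### 4.2 A biomarker that is constant in time

The classical Cox model with measurement error allows a sharper comparison. Suppose that $X$ is constant in time, normal within each arm, and measured once at entry. Patients are at risk from entry, and the analysis takes place when follow-up is complete. Now $v=\gamma^2\sigma^2$.

**Theorem 6.** *As $v\to\infty$, $I^*=O\{v^{-1/2}\exp(-v/8)\}$, and an exact partial likelihood attains this order. Consequently, at every $\sigma$, some exact partial likelihood has information at least $cI^*$, with $c>0$ independent of $\sigma$. In the null setting of Proposition 1, the information in the conditional score is only of order $\exp(-v)$.*

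*Proof.* The upper bound is (8) with $J=1$ and no slope.

For attainment, let $\mathcal A=\{y:\gamma y\in[v/2-1,v/2+1]+v\mathbb Z\}$. Pair treated and control patients whose measurements lie in $\mathcal A$, in order of entry. Use the first event in each pair, with $W$ itself as the sealed copy.

Since $\gamma S_j-\gamma W_j\in\{0,v\}$, we have $W_j\in\mathcal A$ exactly when $S_j\in\mathcal A$. Selection therefore multiplies (2) by $\prod_j1\{S_j\in\mathcal A\}$ and a normalising constant, neither of which depends on $i$. The conclusion of Theorem 1 still holds.

In each arm, $P(W\in\mathcal A)$ has order $v^{-1/2}\exp(-v/8)$. So does the probability of each of the two events

$$\{|\gamma X|\le1,\ |\gamma W\pm v/2|\le1\}.$$

The number of pairs per patient thus has this order. In each pair, there is probability bounded away from zero that the treated patient has $|\gamma W+v/2|\le1$, the control has $|\gamma W-v/2|\le1$, and the treated patient fails while both are at risk. The two values of $\gamma S_j$ then differ by at most $2$, so $q_e$ is bounded away from zero. This proves attainment.

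For bounded $v$, use (6) with $m=1$, together with $I^*\le I_{or}$.

In the setting of Proposition 1, the conditional score has information $d^2/\{4(d+EQ^2)\}$. Here $EQ^2=\{\exp(v)-1\}E(\int Yrh_0\,dt)^2$, which gives the last claim. ∎

## 5 Conclusions

Normal measurement error does not rule out a partial likelihood. If no error is used at more than one event, the arms in which events occur form a sequence of Bernoulli trials with observed offsets. The standard tools of sequential analysis then apply without a model for the random effects. The information lost is of the same order as the loss that every such method must accept. When the noise is large, the exact method can be far more informative than the conditional score.

The results have limits. They assume a correct joint model and a known error variance, and visits and dropout must not respond to the sealed errors. The Brownian statement is exact for a given $\gamma$. For unknown $\gamma$, the finite-sample intervals have width of order $(\log n/n)^{1/2}$ and the canonical distribution is asymptotic. The constants in Theorem 5 do not match, and the bound $I^*$ does not constrain methods that assume the same random effects distribution in both arms. We have not studied power by simulation.

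The splitting uses auxiliary random numbers, whose seed should be fixed in advance. When visits are frequent it can be avoided by assigning different visits to different copies, since the proof of Theorem 1 is unchanged.

## Appendix 1

### Conditions for the asymptotic results

**Conditions 2.**

1. Each block has a fixed number $m$ of patients in each arm, with $m\ge2$ in Section 3. It has $L=2m$ sealed copies with equal shares. Patients are independent. In arm $z$, the random effects have a law $G_z$ with non-singular covariance and finite fourth moments.
2. Visits take place at fixed times $t_1<\dots<t_J$, and follow-up ends at $\tau>t_2$. Dropout times are identically distributed, independent of everything else, and exceed $\tau$ with positive probability. All blocks share a baseline hazard $h_0$ that is bounded, and positive on $(t_2,\tau]$.
3. The start times $a_g$ and the analysis times $u_1<\dots<u_K$ are non-random. The empirical distribution of the $a_g$ converges as the number of patients $n$ increases. If $\pi_k(t)$ is the limiting fraction of blocks with $a_g+t\le u_k$, and $\pi_0=0$, then $\int_{t_2}^\tau(\pi_k-\pi_{k-1})\,dt>0$ for every $k$.

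Under these conditions, a sum over the events in stage $k$ is a sum of independent block contributions. Its mean per block is an integral over follow-up time, weighted by a fraction that converges almost everywhere to $\pi_k-\pi_{k-1}$. Dominated convergence and Chebyshev's inequality give the laws of large numbers used above.
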